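\documentclass[reqno]{amsart}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{lem}[Thm]{Lemma}
\newtheorem{pro}[Thm]{Proposition}

\newcommand{\hF}{\widehat{F}}
\newcommand{\hR}{\widehat{R}}
\newcommand{\hs}{\widehat{\sigma}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\oU}{\overline{U}}
\newcommand{\ophi}{\overline{\phi}}

\begin{document}

\title[The minimum of free energy in a PB problem: a short proof]
{The minimum of free energy in a Poisson--Boltzmann problem: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Ali, Bohinc, Mart\'{\i}nez and Maset recently proved that the free energy of a mixture of spherical ions between two charged planes has a unique minimum, and that this minimum is essentially bounded. In this paper, we give a short and self-contained proof of their theorem. It rests on one identity linking the free energy to a convex functional of the potential. The identity provides the lower bound needed to minimize this functional, and then shows that the resulting Boltzmann distribution is the only minimum of the free energy. No compactness property of an infinite-dimensional space is used. The proof also shows that the minimum is continuous and positive, and that it is the only minimum among all integrable concentrations.
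\end{abstract}

\maketitle

\section{Introduction}

The force between two charged bodies in an electrolyte depends on how the mobile ions arrange themselves between the bodies. In a \emph{Poisson--Boltzmann (PB) problem}, this arrangement is found by minimizing a \emph{free energy} made of an entropic and an electrostatic term. When the ions are spheres rather than points, their charge is spread around their centers and the equilibrium equation becomes nonlocal (see \cite{MayBohinc}).

Ali, Bohinc, Mart\'{\i}nez and Maset \cite{ABMM} considered any finite number of types of spherical ions between two equally charged planes. Their main theorem says that the free energy has exactly one minimum among the non-negative electroneutral concentrations in $L^p$, $1<p<+\infty$, and that this minimum lies in $L^\infty$. The obstacle is that the free energy need not be coercive in $L^p$. They therefore establish its continuity and strict convexity, minimize it on balls by the Banach--Saks property, and prove by three further lemmas that the constrained minima stay bounded as the balls grow. We know of no other proof of this theorem.

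The aim of the present paper is to give a simpler one. We construct a potential, form its Boltzmann distribution, which is visibly bounded, and write the excess free energy of any competitor as a sum of non-negative terms. Besides elementary integration, the argument needs only the completeness of $L^2$ and the Bolzano--Weierstrass theorem on the real line.

Related results are known for point ions. Li \cite{Li} minimizes over the concentrations by weak compactness in $L^1$, and bounds the minimum by a separate perturbation argument. The work closest to ours is that of Li, Zhang and Zhou \cite[Theorems~2.1 and~2.2]{LZZ}, who treat a three-dimensional problem with Dirichlet data. They obtain the potential by the direct method, bound it by truncation, and then show that its Boltzmann distribution minimizes the free energy. We also start from the potential. However, their theorems do not cover the model of \cite{ABMM}, in which the nonlinearity is nonlocal, the concentrations obey a constraint, and no boundary value fixes the additive constant in the potential.

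The general ideas that we use belong to classical convex duality. Up to sign and to an average over each ion, our functional of the potential is the standard PB functional (see \cite{Maggs}). For duality in entropy minimization, see \cite{BorweinLewis}; for duality-gap identities for the PB equation, see \cite{KNR}; and for the device of bounding a multiplier by perturbing the constraint, see \cite{Rockafellar}. Our contribution is the observation that, for the model of \cite{ABMM}, one explicit gap identity does nearly all the work if it is also written for concentrations that are \emph{not} electroneutral. It then replaces the coercivity estimate, the optimality argument and the uniqueness argument. No result of the cited works is used in our proofs.

The paper is arranged as follows. Sections~2, 3 and~4 recall the model, its free energy and the minimization problem. Section~5 contains the proof of the theorem and two consequences. Section~6 concludes.

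\section{The spherical ions model}

We use the nondimensional form of the model in \cite{ABMM}. The planes are at $x=0$ and $x=1$, and both have surface charge density $\hs\in\mathbb{R}$. There are $N>1$ types of ions. Type $i$ has radius $\hR_i\in[0,\frac12)$, \emph{valence} $Z_i\neq0$ and \emph{bulk concentration} $c_i>0$. The bulk is neutral:
\begin{equation}
\sum_{i=1}^N Z_ic_i=0. \label{bulk}
\end{equation}
All we need from (\ref{bulk}) is that valences of both signs occur.

The centers of the ions of type $i$ lie in $I_i:=[\hR_i,1-\hR_i]$, and their \emph{concentration} is a function $U_i\geq0$ on $I_i$. Functions defined on an interval are extended by zero to $\mathbb{R}$. The spreading of the charge of an ion is described by the average
\begin{equation*}
[\cM_if](x):=\frac{1}{2\hR_i}\int_{x-\hR_i}^{x+\hR_i}f(s)\,ds,
\end{equation*}
with $\cM_if:=f$ when $\hR_i=0$. We write $\langle f\rangle_i$ for the integral of $f$ over $I_i$, and $\langle\cdot,\cdot\rangle$ and $\Vert\cdot\Vert_2$ for the scalar product and the norm of $L^2(0,1)$.

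\section{The free energy}

For $p\in[1,+\infty]$, let
\begin{equation*}
X^p:=\prod_{i=1}^NL^p(I_i)\subseteq X^1,
\end{equation*}
and let $X^p_+$ consist of the elements of $X^p$ with non-negative components. The electric field of $U\in X^1$ is $\hs+\cT(U)$, where
\begin{equation*}
[\cT(U)](x):=\sum_{i=1}^NZ_ic_i\int_0^x[\cM_iU_i](z)\,dz,\quad x\in[0,1].
\end{equation*}
The free energy of $U\in X^1_+$ is
\begin{equation*}
\hF(U):=\sum_{i=1}^Nc_i\langle\nu(U_i)\rangle_i+K\Vert\hs+\cT(U)\Vert_2^2,
\end{equation*}
where $K>0$ is a constant and
\begin{equation*}
\nu(u):=u(\log u-1)+1,\quad u\geq0,
\end{equation*}
with $0\log0=0$. Since $\nu(1)=0$ and $\nu'=\log$, the function $\nu$ is non-negative and vanishes only at $1$. Thus $\hF$ takes values in $[0,+\infty]$, and it is finite on $X^\infty_+$.

\section{The minimization problem}

\subsection{The problem MP}

The total charge of the planes and the ions is
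\begin{equation*}
E(U):=2\hs+[\cT(U)](1),\quad U\in X^1.
\end{equation*}
For a fixed $p$, the problem is the following.

\begin{itemize}
\item[MP] \textit{Minimize $\hF(U)$ over all $U\in X^p_+$ that satisfy the \emph{electroneutrality condition} $E(U)=0$.}
\end{itemize}

A solution of MP is called a \emph{minimum}. In \cite{ABMM} the exponent lies in $(1,+\infty)$. Here we also allow $p=1$ and $p=+\infty$.

\subsection{Facts about potentials}

A \emph{potential} is an element of $H:=H^1(0,1)$, i.e., a function
\begin{equation}
\phi(x)=\lambda-\int_x^1g(z)\,dz,\quad x\in[0,1], \label{H}
\end{equation}
where $\lambda=\phi(1)\in\mathbb{R}$ and $g=\phi'\in L^2(0,1)$ are arbitrary. For $x\in I_i$, the interval $[x-\hR_i,x+\hR_i]$ lies in $[0,1]$. Hence $\cM_i\phi$ is continuous on $I_i$, and there we have
\begin{equation}
|\cM_i\phi|\leq\Vert\phi\Vert_\infty\leq|\phi(1)|+\Vert\phi'\Vert_2. \label{sup}
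\end{equation}

The next proposition is an integration by parts.

\begin{pro}
For $U\in X^1$ and $\phi\in H$, we have
\begin{equation}
\sum_{i=1}^NZ_ic_i\langle U_i\,\cM_i\phi\rangle_i+\langle\hs+\cT(U),\phi'\rangle
=E(U)\phi(1)-\hs\,(\phi(0)+\phi(1)). \label{parts}
\end{equation}
\end{pro}

\begin{proof}
Let $G=\hs+\cT(U)$. By Fubini's theorem (trivially, if $\hR_i=0$), we have $\langle U_i\,\cM_i\phi\rangle_i=\int_0^1(\cM_iU_i)\phi\,dx$. Since $G$ and $\phi$ are absolutely continuous, the left-hand side of (\ref{parts}) equals
\begin{equation*}
\int_0^1(G'\phi+G\phi')\,dx=G(1)\phi(1)-G(0)\phi(0).
\end{equation*}
Finally, $G(1)=E(U)-\hs$ and $G(0)=\hs$.
\end{proof}

The choice $\phi=1$ gives
\begin{equation*}
E(U)=2\hs+\sum_{i=1}^NZ_ic_i\langle U_i\rangle_i.
\end{equation*}
Valences of both signs occur and each $I_i$ has positive length, so $E$ takes every real value on vectors of non-negative constants. We fix two such vectors $U^+$ and $U^-$ with $E(U^\pm)=\pm1$, and set
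\begin{equation*}
C:=\max\{\hF(U^+),\hF(U^-)\}<+\infty.
\end{equation*}

\section{Existence and uniqueness of the minimum}

The \emph{Boltzmann distribution} of a potential $\phi$ is the vector $B(\phi)$ with components
\begin{equation*}
B_i(\phi):=\exp(-Z_i\cM_i\phi)\ \text{ on }I_i,\quad i\in\{1,\ldots,N\}.
\end{equation*}
Each $B_i(\phi)$ is continuous and positive on the compact interval $I_i$. We define $J:H\rightarrow\mathbb{R}$ by
\begin{equation*}
J(\phi):=\frac{\Vert\phi'\Vert_2^2}{4K}-\hs\,(\phi(0)+\phi(1))+\sum_{i=1}^Nc_i\langle B_i(\phi)-1\rangle_i.
\end{equation*}

\subsection{Three lemmas}

The first lemma is the identity announced in the introduction. It does not require $E(U)=0$.

\begin{lem}\label{Lemma1}
For $U\in X^1_+$ and $\phi\in H$, we have
\begin{multline}
\hF(U)+J(\phi)+E(U)\phi(1)\\
=\sum_{i=1}^Nc_i\left\langle B_i(\phi)\,\nu\left(\frac{U_i}{B_i(\phi)}\right)\right\rangle_i
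+K\left\Vert\hs+\cT(U)+\frac{\phi'}{2K}\right\Vert_2^2. \label{identity}
\end{multline}
In particular, the left-hand side is non-negative.
\end{lem}

\begin{proof}
For $u\geq0$ and $b>0$, we have $b\,\nu(u/b)=\nu(u)-u\log b+b-1$. Hence the sum in (\ref{identity}) equals
\begin{equation*}
\sum_{i=1}^Nc_i\langle\nu(U_i)\rangle_i+\sum_{i=1}^NZ_ic_i\langle U_i\,\cM_i\phi\rangle_i+\sum_{i=1}^Nc_i\langle B_i(\phi)-1\rangle_i,
\end{equation*}
where only the first term can be infinite. The last term in (\ref{identity}) equals
\begin{equation*}
K\Vert\hs+\cT(U)\Vert_2^2+\langle\hs+\cT(U),\phi'\rangle+\frac{\Vert\phi'\Vert_2^2}{4K}.
\end{equation*}
Add these two expressions and apply (\ref{parts}) to their middle terms.
\end{proof}

The second lemma applies the identity to the charged configurations $U^\pm$.

\begin{lem}\label{Lemma2}
The functional $J$ attains its infimum at some $\ophi\in H$.
\end{lem}

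\begin{proof}
Lemma~\ref{Lemma1} gives $\hF(U^\pm)+J(\phi)\pm\phi(1)\geq0$, and so
\begin{equation}
J(\phi)\geq|\phi(1)|-C,\quad\phi\in H. \label{lower}
\end{equation}
Thus $m:=\inf J$ is finite, and the values at $1$ of any minimizing sequence are bounded. We can therefore choose a minimizing sequence $(\phi_n)$ such that $\phi_n(1)$ converges to some $\lambda\in\mathbb{R}$.

The last two terms of $J$ are convex in $\phi$. Applying the parallelogram law to the first term, we obtain
\begin{equation*}
m\leq J\left(\frac{\phi_n+\phi_k}{2}\right)\leq\frac{J(\phi_n)+J(\phi_k)}{2}-\frac{\Vert\phi_n'-\phi_k'\Vert_2^2}{16K}.
\end{equation*}
Hence $(\phi_n')$ is a Cauchy sequence in $L^2(0,1)$. Let $g$ be its limit, and let $\ophi$ be the potential (\ref{H}) determined by $\lambda$ and $g$. By (\ref{sup}), $\phi_n\rightarrow\ophi$ and $B_i(\phi_n)\rightarrow B_i(\ophi)$ uniformly. Therefore $J(\ophi)=\lim J(\phi_n)=m$.
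\end{proof}

The third lemma says that the Boltzmann distribution of $\ophi$ is electroneutral and has $\ophi$ as its potential.

\begin{lem}\label{Lemma3}
The vector $\oU:=B(\ophi)$ satisfies
\begin{equation}
E(\oU)=0\quad\text{and}\quad\hs+\cT(\oU)+\frac{\ophi'}{2K}=0. \label{critical}
\end{equation}
\end{lem}

\begin{proof}
Let $\psi\in H$. We have $B_i(\ophi+t\psi)=\oU_i\exp(-tZ_i\cM_i\psi)$ with $\oU_i$ and $\cM_i\psi$ bounded, so $J(\ophi+t\psi)$ can be differentiated in $t$ under the integral signs. The derivative vanishes at $t=0$. By (\ref{parts}), this reads
\begin{align*}
0&=\frac{\langle\ophi',\psi'\rangle}{2K}-\hs\,(\psi(0)+\psi(1))-\sum_{i=1}^NZ_ic_i\langle\oU_i\,\cM_i\psi\rangle_i\\
&=\left\langle\hs+\cT(\oU)+\frac{\ophi'}{2K},\psi'\right\rangle-E(\oU)\psi(1).
\end{align*}
Since $\psi'\in L^2(0,1)$ and $\psi(1)\in\mathbb{R}$ can be prescribed independently, (\ref{critical}) follows.
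\end{proof}

\subsection{The main result}

For $p\in(1,+\infty)$, the first sentence of the next theorem is the main theorem of \cite{ABMM}.

\begin{Thm}\label{main}
For every $p\in[1,+\infty]$, the problem MP has exactly one minimum $\oU$, and $\oU_i\in L^\infty(I_i)$ for all $i\in\{1,\ldots,N\}$. Moreover, $\oU$ does not depend on $p$, and each $\oU_i$ is continuous and positive on $I_i$.
\end{Thm}

\begin{proof}
The components of $\oU=B(\ophi)$ are continuous and positive, so $\oU\in X^\infty_+\subseteq X^p_+$. By Lemma~\ref{Lemma3}, $E(\oU)=0$. For any $U\in X^p_+$ with $E(U)=0$, (\ref{identity}) and (\ref{critical}) give
\begin{equation}
\hF(U)+J(\ophi)=\sum_{i=1}^Nc_i\left\langle\oU_i\,\nu\left(\frac{U_i}{\oU_i}\right)\right\rangle_i+K\Vert\cT(U-\oU)\Vert_2^2. \label{gap}
\end{equation}
The right-hand side is zero for $U=\oU$. It is positive for every other $U$, because $\nu\geq0$ vanishes only at $1$. Hence $\hF(U)>\hF(\oU)$ whenever $U\neq\oU$.
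\end{proof}

\subsection{Two consequences}

The proof of the theorem is complete. We record two by-products, the first being an explicit bound on the minimum from above and from below.

\begin{pro}
For $i\in\{1,\ldots,N\}$, we have $|\log\oU_i|\leq|Z_i|(C+K)$ on $I_i$.
\end{pro}

\begin{proof}
By (\ref{critical}), (\ref{gap}) and (\ref{lower}),
\begin{equation*}
\Vert\ophi'\Vert_2-K\leq\frac{\Vert\ophi'\Vert_2^2}{4K}=K\Vert\hs+\cT(\oU)\Vert_2^2\leq\hF(\oU)=-J(\ophi)\leq C-|\ophi(1)|.
\end{equation*}
Now apply (\ref{sup}) to $\log\oU_i=-Z_i\cM_i\ophi$.
\end{proof}

The second concerns the integro-differential boundary value problem for the potential. As noted in \cite{ABMM}, the papers that treat such problems numerically leave their unique solvability aside.

\begin{pro}
The potential $\ophi$ is the only solution $\phi\in C^2([0,1])$ of
\begin{equation}
-\phi''=2K\sum_{i=1}^NZ_ic_i\,\cM_iB_i(\phi),\qquad\phi'(0)=-2K\hs,\qquad\phi'(1)=2K\hs. \label{BVP}
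\end{equation}
\end{pro}

\begin{proof}
For $\phi\in H$, each $\cM_iB_i(\phi)$ is continuous on $[0,1]$. One integration then shows that $\phi$ is a $C^2$ solution of (\ref{BVP}) if and only if (\ref{critical}) holds with $\phi$ and $B(\phi)$ in place of $\ophi$ and $\oU$. Thus $\ophi$ is a solution. The proof of Theorem~\ref{main} uses no property of $\ophi$ other than (\ref{critical}), so every solution $\phi$ has $B(\phi)=\oU$. By (\ref{critical}), $\phi-\ophi$ is a constant $a$. Then $\oU_1=B_1(\phi)=e^{-Z_1a}\,\oU_1$, which forces $a=0$.
\end{proof}

\section{Conclusion}

We have derived the existence, uniqueness and boundedness of the minimum of MP from the identity (\ref{identity}). Applied to two constant configurations of total charge $\pm1$, the identity gives the lower bound that produces a potential. Applied to that potential, it singles out the minimum.

Since no limit is taken in the space of concentrations, the lack of coercivity of $\hF$ plays no role. For the same reason, we need neither the continuity of $\hF$ nor the closedness of the admissible set, and neither the Banach--Saks property nor weak compactness. Boundedness requires no separate argument: by the one-dimensional inequality (\ref{sup}), each component of the minimum is the exponential of a bounded function.

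\begin{thebibliography}{9}

\bibitem{ABMM}
S. Ali, K. Bohinc, A. Mart\'{\i}nez and S. Maset,
\emph{Minimization of free energy in a Poisson--Boltzmann problem},
arXiv preprint, November 2026.

\bibitem{BorweinLewis}
J. M. Borwein and A. S. Lewis,
\emph{Duality relationships for entropy-like minimization problems},
SIAM J. Control Optim. \textbf{29} (1991), 325--338.

\bibitem{KNR}
J. Kraus, S. Nakov and S. Repin,
\emph{Reliable numerical solution of a class of nonlinear elliptic problems generated by the Poisson--Boltzmann equation},
arXiv:1803.05668 (2018).

\bibitem{Li}
B. Li,
\emph{Minimization of electrostatic free energy and the Poisson--Boltzmann equation for molecular solvation with implicit solvent},
SIAM J. Math. Anal. \textbf{40} (2009), 2536--2566; erratum, \textbf{43} (2011).

\bibitem{LZZ}
B. Li, Z. Zhang and S. Zhou,
\emph{The calculus of boundary variations and the dielectric boundary force in the Poisson--Boltzmann theory for molecular solvation},
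arXiv:2010.03428 (2020).

\bibitem{Maggs}
A. C. Maggs,
\emph{A minimizing principle for the Poisson--Boltzmann equation},
EPL \textbf{98} (2012), 16012.

\bibitem{MayBohinc}
S. May and K. Bohinc,
\emph{Attraction between like charged surfaces mediated by uniformly charged spherical colloids in a salt solution},
Croat. Chem. Acta \textbf{84} (2011), 251--257.

\bibitem{Rockafellar}
R. T. Rockafellar,
\emph{Conjugate Duality and Optimization},
SIAM, Philadelphia, 1974.

\end{thebibliography}

\end{document}
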